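# LOCAL SOLUTIONS OF RELAXED OBSTACLE CONTROL PROBLEMS: A LIMIT THAT IS C- BUT NOT M-STATIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Kopacka proved a form of C-stationarity for the limits of their relaxation method for optimal control of the obstacle problem. Finite dimensional theory suggests that solving the subproblems to local optimality should give M-stationarity. We show that it does not. For the Laplacian on the unit ball in dimension two or three, we construct fixed data such that, for every parameter rule, suitably selected local solutions of the subproblems converge to a point at which both multipliers have the wrong sign on a biactive set of nearly full measure. The controls do not converge strongly in $H^1$. The same point is a limit of strict local solutions of the unrelaxed problem. The source term is unbounded, but it can be taken in every $L^q$ with $q<\infty$. Conversely, for bounded data, local solutions of the unrelaxed problem whose states lie below the desired state have no such limit.

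*Key words and phrases.* Obstacle problem, MPCC, relaxation, C- and M-stationarity, local solutions, homogenization.

## 1. Introduction

Relaxation methods for mathematical programs with complementarity constraints (MPCCs) are well understood in finite dimensions. Under the MPCC linear independence condition, Scholtes [15] showed that limits of stationary points of the relaxed programs are C-stationary. If these points satisfy second order necessary conditions, in particular if they are local solutions, then their limits are M-stationary.

Hintermüller and Kopacka [9] carried the first statement over to optimal control of the obstacle problem. They relax the complementarity condition to $(y,\xi)\le\alpha$ and penalize the constraint $y\ge0$. Global solutions of the resulting subproblems accumulate at global solutions, which are strongly stationary by [13]. Under a coupling of the parameters, bounded stationary points accumulate at $\varepsilon$-almost C-stationary points, and the controls converge weakly in $H^1_0$. Better sign conditions are obtained in [9, Section 4.4] under additional hypotheses on the iterates. This leaves the intermediate case of *local* solutions. The control is unconstrained and acts on the whole domain, so the multipliers are unique, and one might expect the second statement of Scholtes to carry over as well.

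Our goal is to show that it fails. For the Laplacian on the unit ball of $\mathbb R^2$ or $\mathbb R^3$ we construct one control problem, with an unbounded source term, for which local solutions of the subproblems converge to a point that is C- but not M-stationary. The sign conditions fail on a set $B$ of nearly full measure, and every variation of the control that does not vanish on $B$ is a direction of strict descent.

Several earlier works address the gap between C- and M-stationarity in function space. C-stationarity for smoothing methods is studied in [14], and M-stationarity in one dimension in [10]. G. Wachsmuth [17] derives M-stationarity when the regularized adjoint states converge in capacity, and gives an example indicating that this assumption matters. Closest to our work, Harder and G. Wachsmuth [8] use homogenization to show that the limiting normal cone of the complementarity set is very large when $n\ge2$. The "strange term" of Cioranescu and Murat [6] also appears in generalized derivatives of the solution map [16] and in limits of penalty approximations [2]. We take the idea of perforating the domain from these papers. To our knowledge, none of them realizes the effect along local solutions of a fixed control problem or of its relaxations.

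Doing so raises two difficulties. First, a single source term has to support infinitely many perforated contact sets, and each state must stay positive away from its own holes. We achieve this by an iterated construction for a plate equation. Second, the perforated states have to be locally optimal. The sufficient conditions in [1, 5] bound the adjoint state by a multiple of the state near the contact set, which Hopf's lemma excludes here. We prove a different criterion by means of a Rellich identity.

Section 2 fixes the setting and Section 3 states the main theorem. Section 4 contains the criterion for local optimality. The data are constructed in Section 5, and the subproblems are treated in Section 6. Section 7 gives a partial converse for bounded data.

## 2. Problem formulation

Throughout, $\Omega$ is the open unit ball of $\mathbb R^n$ with $n\in\{2,3\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and set $v^\pm=\max(0,\pm v)$ and $\mathcal X=H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$. Note that $\|v\|\le\|\nabla v\|$ on $H_0^1(\Omega)$. Functions in $H^1_0$ of a subdomain are extended by zero.

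Given $f,y_d\in L^2(\Omega)$ and $\nu>0$, problem $(\mathcal P)$ is
$$
\begin{aligned}
&\min\ J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over } y\in H_0^1(\Omega),\ u,\xi\in L^2(\Omega),\\
&\text{s.t. }-\Delta y=f+u+\xi,\quad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0.
\end{aligned}
$$
Each $u$ determines a unique feasible state $y=S(u)$. Local solutions of $(\mathcal P)$ are local minimizers of $j(u)=J(S(u),u)$ in $L^2(\Omega)$. We use the following standard facts [11, 12].

- **(S1)** We have $y\in\mathcal X$ and $\xi=-(f+u)\chi_{\{y=0\}}$.
- **(S2)** The map $S$ is order preserving and pointwise convex, and $|S(u+h)-S(u)|\le(-\Delta)^{-1}|h|\le C\|h\|$.
- **(S3)** The map $S$ is directionally differentiable into $H_0^1(\Omega)$. The derivative $S'(u;h)$ is the $H^1_0$-projection of $(-\Delta)^{-1}h$ onto a closed convex cone that depends on $u$.

Fix a shift $\bar\lambda\ge0$ in $L^q(\Omega)$, $q>2$. A *parameter rule* is a choice of $\alpha_\gamma,\kappa_\gamma>0$ tending to zero as $\gamma\to\infty$. The subproblem $(\mathcal P_\gamma)$ of [9] is
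$$
\begin{aligned}
&\min\ J_\gamma(y,u,\xi)=J(y,u)+\tfrac{\kappa_\gamma}2\|\xi\|^2+\tfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2,\\
&\text{s.t. }-\Delta y=f+u+\xi,\quad \xi\ge0,\quad (y,\xi)\le\alpha_\gamma,
\end{aligned}
$$
over the same spaces. By [9, Corollary 4.5], whose proof applies to local solutions, each local solution has a multiplier $r\ge0$ such that $p=\nu u$ belongs to $H_0^1(\Omega)$ and
$$
-\Delta p=y_d-y+(\bar\lambda-\gamma y)^+-r\xi,\qquad \kappa_\gamma\xi=(p-ry)^+,\qquad r(y,\xi)=r\alpha_\gamma. \tag{2.1}
$$

At a feasible point of $(\mathcal P)$, the only candidates for the multipliers are
$$p=\nu u,\qquad \lambda=y-y_d-\Delta p. \tag{2.2}$$
At our limit point $\lambda$ is a bounded function, so the sign conditions can be read pointwise.

**Definition 2.1.** A feasible point with $p\in\mathcal X$ is *C-stationary* if, almost everywhere, $\lambda=0$ on $\{y>0\}$, $p=0$ on $\{\xi>0\}$, and $\lambda p\le0$. It is *M-stationary* if in addition $\lambda=0$ a.e. on $\{p>0\}$.

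Thus M-stationarity excludes $p>0>\lambda$ on the biactive set $\{y=\xi=0\}$, as it does in finite dimensions. We do not use the term for the much weaker condition based on the limiting normal cone [8]. Each version of strong stationarity in [9] requires $p\le0$ a.e. on the biactive set.

## 3. Limits of local solutions

**Theorem 3.1.** *Let $\Omega$ be the unit ball in dimension two or three, let $\nu,\varepsilon>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. There exist*

- *data $f\in L^2(\Omega)$ with $\int_\Omega\Phi(|f|)<\infty$ and $y_d\in C^1(\bar\Omega)$,*
- *a compact set $B\subset\Omega$ of positive measure with $|\Omega\setminus B|<\varepsilon$,*
- *a C-stationary point $(\tilde y,\tilde u,0)$ of $(\mathcal P)$ with multipliers $\tilde p\in\mathcal X$ and $\tilde\lambda\in L^\infty(\Omega)$,*

*such that the following assertions hold.*

(i) *Almost everywhere on $B$ we have $\tilde y=0$, $\tilde p>0$ and $\tilde\lambda\le-\frac12$. In particular, the point is not M-stationary. Moreover, $j'(\tilde u;h)<0$ for every $h\in L^2(\Omega)$ that does not vanish a.e. on $B$.*

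(ii) *There are strict local solutions $(y_k,u_k,\xi_k)$ of $(\mathcal P)$ with $y_k<y_d$ that converge to $(\tilde y,\tilde u,0)$ in $H_0^1\times L^2\times L^2$. For suitable $\rho_k>0$,*
$$j(u)\ge j(u_k)+\tfrac\nu4\|u-u_k\|^2\quad\text{whenever }\|u-u_k\|\le\rho_k. \tag{3.1}$$

(iii) *For every shift and every parameter rule there are local solutions $(y_\gamma,u_\gamma,\xi_\gamma)$ of $(\mathcal P_\gamma)$, defined for all large $\gamma$, that converge to $(\tilde y,\tilde u,0)$ in $H_0^1\times L^2\times L^2$ and satisfy*
$$\liminf_{\gamma\to\infty}\|\nabla u_\gamma\|>\|\nabla\tilde u\|.$$

**Remark 3.2.** If $(\alpha_\gamma\sqrt\gamma)^{-1}$ and $\kappa_\gamma\sqrt\gamma$ are bounded, the family in (iii) meets all hypotheses of [9, Theorem 4.6]. Hence, even for local solutions, the conclusion of that theorem cannot be raised to M-stationarity or to $\varepsilon$-almost strong stationarity. Nor can its weak $H_0^1$-convergence of the controls be raised to strong convergence. The choice $\Phi(t)=e^t$ puts $f$ in every $L^q(\Omega)$ with $q<\infty$.

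The theorem concerns a selection of local solutions. We do not assert that this selection is continuous in $\gamma$, or that a particular warm-started solver finds it.

## 4. A criterion for local optimality

The next lemma says that a large load in an arbitrarily thin layer around the free boundary makes a stationary point locally optimal. Set $M_0=16/\nu$. A *perforation* is a nonempty finite union of pairwise disjoint closed balls in $\Omega$ with positive radii.

**Lemma 4.1.** *For every perforation $K$, with boundary $\Gamma$, there is a number $M=M(K,\nu)\ge M_0$ with the following property. Let $f,y_d\in L^2(\Omega)$, and let $(y^*,u^*,\xi^*)$ be a feasible point of $(\mathcal P)$ such that:*

(a) *$y^*=0$ on $K$ and $y^*>0$ in $\Omega\setminus K$. Near $\partial\Omega$ we have $y^*\ge c(1-|x|)$ for some $c>0$, and $f+u^*$ is continuous there with boundary values zero.*

(b) *The restriction $\xi^*|_K$ is Lipschitz, is at least $M_0$, and equals $M$ near $\Gamma$.*

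(c) *On some outer collar of each ball, $y^*$ is radially symmetric about the center of that ball and $\Delta y^*=M$.*

(d) *The function $g=y_d-y^*$ satisfies $0\le g\le4$, and $p^*=\nu u^*\in H_0^1(\Omega\setminus K)$ solves $-\Delta p^*=g$ in $\Omega\setminus K$.*

*Then $j(u^*+h)\ge j(u^*)+\frac\nu4\|h\|^2$ whenever $\|h\|$ is sufficiently small.*

*Proof.* Write $d_K=\operatorname{dist}(\cdot,K)$. Comparison with the torsion functions of $\Omega$ and of the smooth domain $\Omega\setminus K$ gives
$$0\le p^*\le1-|x|^2,\qquad p^*\le\Lambda d_K,$$
where $\Lambda$ depends only on $K$. The function $p^*$ is $C^1$ up to the boundary of $\Omega\setminus K$, and $|\nabla p^*|\le\Lambda$ on $\Gamma$.

Let $(y,u^*+h,\xi)$ be feasible and put $z=y-y^*$, so that
$$-\Delta z=h+\xi-\xi^*. \tag{4.1}$$
Testing (4.1) with $p^*$ and applying Green's formula in $\Omega\setminus K$ yields the usual expansion (cf. [5])
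$$
j(u^*+h)-j(u^*)=\tfrac12\|z\|^2+\tfrac\nu2\|h\|^2-\int_Kgy-\int_\Gamma|\nabla p^*|\,y-(p^*,\xi). \tag{4.2}
$$
Testing (4.1) with $z$ gives $\|\nabla z\|^2+(\xi,y^*)+(\xi^*,y)=(h,z)$. Hence
$$\|\nabla z\|\le\|h\|,\qquad M_0\int_Ky\le\tfrac14\|h\|^2,\qquad\int_Kgy\le\tfrac\nu{16}\|h\|^2. \tag{4.3}$$

Fix a smooth vector field $\mathbf b$ with compact support in $\Omega$ which, near each sphere $\{|x-x_i|=R_i\}$ of $\Gamma$, equals $R_i^{n-1}(x-x_i)/|x-x_i|^n$. It is divergence free near $\Gamma$, and on $\Gamma$ it is the outer unit normal of $K$. Rellich's identity reads
$$(-\Delta z,\mathbf b\cdot\nabla z)=\int_\Omega\Big(\nabla z\cdot(D\mathbf b)\nabla z-\tfrac12(\operatorname{div}\mathbf b)|\nabla z|^2\Big).$$
Since $\xi\nabla y=\xi^*\nabla y^*=0$ a.e., testing (4.1) with $\mathbf b\cdot\nabla z$ gives
$$(\xi,\mathbf b\cdot\nabla y^*)+(\xi^*,\mathbf b\cdot\nabla y)\le C_K\|h\|^2, \tag{4.4}$$
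where $C_K$ depends only on $K$. We set $M=\max(M_0,32\Lambda C_K/\nu)$. From now on, constants and $o$-terms may depend on the data and on the point $(y^*,u^*,\xi^*)$.

By (c), there is an outer collar $\mathcal N$ of $K$ on which $\mathbf b\cdot\nabla y^*\ge\frac M2d_K$. By (a) and (S2), for small $\|h\|$ the set $\{y=0\}$ lies in $K\cup\mathcal N\cup\mathcal L$, where $\mathcal L=\{1-|x|\le C\|h\|\}$ does not meet $\operatorname{supp}\mathbf b$. Thus
$$(\xi,\mathbf b\cdot\nabla y^*)\ge\tfrac M2\int_{\mathcal N}\xi\,d_K. \tag{4.5}$$
On $\mathcal L$ we have $p^*\le C\|h\|$. Therefore (S1) and (a) give
$$\int_{\mathcal L}p^*\xi\le C\|h\|\Big(|\mathcal L|\sup_{\mathcal L}|f+u^*|+|\mathcal L|^{1/2}\|h\|\Big)=o(\|h\|^2). \tag{4.6}$$

Next,
$$(\xi^*,\mathbf b\cdot\nabla y)=M\int_\Gamma y-\int_K\operatorname{div}(\xi^*\mathbf b)\,y. \tag{4.7}$$
The divergence is bounded and vanishes outside a compact set $K'\subset\operatorname{int}K$. Choose $\zeta\in C_c^\infty(\operatorname{int}K)$ with $0\le\zeta\le1$ and $\zeta=1$ on $K'$. Since $z=y$ on $K$, testing (4.1) with $\zeta^2y$ gives
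$$M_0\int_{K'}y\le\|h\|\,\|y\|_{L^2(K)}+C\|y\|_{L^2(K)}^2.$$
By (S2) and (4.3), $\|y\|_{L^2(K)}^2\le\|z\|_{L^\infty}\int_Ky\le C\|h\|^3$. Hence the last integral in (4.7) is $O(\|h\|^{5/2})$.

Combining (4.4)–(4.7), we obtain
$$\int_\Gamma|\nabla p^*|\,y+(p^*,\xi)\le\frac{2\Lambda C_K}M\|h\|^2+o(\|h\|^2)\le\frac\nu{16}\|h\|^2+o(\|h\|^2).$$
The assertion now follows from (4.2) and (4.3). □

## 5. Construction of the data

Suppose that two feasible points with $\xi=0$ have the multipliers $\lambda=-\theta$ and $\lambda=-\mu$, respectively. By (2.2), the second state minus the first is a function $w$ that solves the plate equation
$$Lw:=\nu\Delta^2w+w=\theta-\mu\ \text{ in }\Omega,\qquad w=\Delta w=0\ \text{ on }\partial\Omega.$$
We first find one function $\theta\ge0$ and a sequence $\mu_k\ge0$ for which $w$ is positive on the support of $\theta$ and negative on that of $\mu_k$. We then replace $\mu_k$ by holes, and only afterwards define $f$ and $y_d$. Note that $L^{-1}$ is bounded from $L^2(\Omega)$ to $H^4(\Omega)\subset C^2(\bar\Omega)$.

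### 5.1. The plate equation

In this subsection all functions and sets are radial. We identify them with functions and sets in the variable $t=|x|\in[0,1]$.

For $c,c'\in[\frac12,\frac32]$, consider the solution $T$ of $\nu\Delta^2T+T=0$ in the following three cases. It exists and is unique by coercivity.

| Region | Boundary conditions | Rescaled limit |
|---|---|---|
| ball $t<b$ | $T(b)=0,\ T'(b)=-c'$ | $c'(1-s^2)/2$ |
| annulus $a<t<b<1$ | $T(a)=T(b)=0,\ T'(a)=c,\ T'(b)=-c'$ | $s(1-s)(c(1-s)+c's)$ |
| annulus $a<t<1$ | $T(a)=0,\ T'(a)=c,\ T(1)=\Delta T(1)=0$ | $cs(1-s)(2-s)/2$ |

Rescale the interval to $s\in[0,1]$ and divide $T$ by the length of the interval. Let this length tend to zero, with $a$ bounded away from zero. The rescaled problems are regular perturbations of uniquely solvable problems for $\Delta^2$ in the first case and for $d^4/ds^4$ in the other two. Their solutions therefore converge in $C^1$, uniformly in the parameters, to the polynomials in the last column. These are positive except for simple zeros at the prescribed endpoints.

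We can thus fix a small $t_0\in(0,\frac14)$, and then $d\in(0,t_0)$, such that $T$ is positive in its region, with simple zeros on the boundary, in two situations:

- the region is a ball of radius at most $2t_0$;
- the region is an annulus in $[t_0,1]$ of width less than $d$.

We also require $2t_0|\partial\Omega|<\varepsilon$.

Call $(\theta,E)$ *admissible* if $E\subset[t_0,1)$ is a finite union of nondegenerate compact intervals, $[t_0,1]\setminus E$ has length less than $d$, $\theta=0$ outside $E$, and $\|\theta-1\|_{L^\infty(E)}<\frac12$.

For an open set $U\Subset\Omega$ and a number $\tau>0$, we consider the conditions
$$w>\tau\ \text{ on }\partial U,\qquad|\nabla w|^2<\tau\ \text{ on }\bar U,\qquad\inf_{\Omega\setminus U}\frac{w}{1-|x|}>0. \tag{5.1}$$
They define an open subset of $\{w\in C^1(\bar\Omega):w|_{\partial\Omega}=0\}$.

**Lemma 5.1.** *Let $(\theta,E)$ be admissible and let $\eta>0$. There exist an admissible pair $(\theta',E')$ with $E'\subset E$, an open set $U\subset E\setminus E'$, a bounded function $\mu\ge0$, $\mu\not\equiv0$, with compact support $Z\subset U$, and a number $\tau>0$ with the following properties. The function $w=L^{-1}(\theta'-\mu)$ satisfies (5.1), and*
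$$w<-\tau\ \text{ on }Z,\qquad\|w\|_{C^2}<\eta,\qquad|U|<\eta,\qquad\|\theta'-\theta\|<\eta.$$

*Proof.* Choose finitely many disjoint compact intervals $I_i=[a_i,b_i]\subset\operatorname{int}E$ of a common length $l$, and let $c_i$ be the mean of $\theta$ over $I_i$. By slightly shrinking the cells of a fine uniform partition, we can ensure that $(\sum c_i\chi_{I_i},\bigcup I_i)$ is admissible and that $\|\theta-\sum c_i\chi_{I_i}\|<\eta/2$. On each component of $[0,1]\setminus\bigcup I_i$, let $T$ be the positive solution above, with the values $c_i$ of the adjacent intervals as the slopes $c,c'$.

Fix a small $\sigma>0$. Let $P$ be the profile of Lemma A.1, with its constants $\omega,e,\beta,\tau_0$, for a large integer $N$. Set
$$\delta=\frac l{N+2e},\qquad s_i(t)=\frac{t-a_i}\delta-e,\qquad W_i(t)=\frac{c_i\delta^4}\nu P(s_i(t)).$$
The intervals $I_i^\delta=\{-\omega\le s_i\le N+\omega\}$ contain $I_i$ in their interiors. For large $N$ they are disjoint and contained in $E$.

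We divide $I_i^\delta$ according to the distance from $s_i$ to $\{0,\dots,N\}$:

- *pins*, where the distance is at most $\sigma$;
- *buffers*, where it lies in $(\sigma,2\sigma)$;
- *loaded pieces*, where it is at least $2\sigma$.

All these pieces have length comparable to $\delta$. Let $Z$ be the union of the pins, $U$ the union of the pins and buffers, and $E'$ the union of the loaded pieces. The $O$-terms below refer to $N\to\infty$, with all other choices fixed.

Outside $\bigcup I_i^\delta$, put $w=\beta\delta^3T/\nu$. By Lemma A.1(iv), $W_i$ continues beyond $I_i^\delta$ as $\beta\delta^3/\nu$ times the tangent line of $T$ at $a_i$ or $b_i$. At the endpoints of $I_i^\delta$ we therefore have
$$(w-W_i)^{(m)}=O(\delta^{5-m}),\qquad m=0,\dots,3. \tag{5.2}$$

On each buffer, let $w$ be the radial solution of $\nu\Delta^2w+w=0$ that has the same Cauchy data as $W_i$ at the left endpoint. In the variable $s_i$, this equation is $w''''=0$ up to lower order terms with coefficients $O(\delta)$. Since $P''''=0$ on the buffer, (5.2) holds throughout the buffer.

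On each pin and each loaded piece, let $w-W_i$ be the Hermite polynomial of degree seven that makes $w$ a $C^3$ function across both endpoints. By scaling, (5.2) holds on these pieces for $m=0,\dots,4$.

The resulting function $w$ lies in $W^{4,\infty}(\Omega)$, and $w=\Delta w=0$ on $\partial\Omega$. Moreover, $Lw=0$ outside $E'\cup Z$, while
$$Lw=c_iP''''(s_i)+O(\delta)\quad\text{on }(E'\cup Z)\cap I_i^\delta.$$
Set $\theta'=\chi_{E'}Lw$ and $\mu=-\chi_ZLw$. For large $N$ we have $\mu>0$ on $Z$, and $U$ has length at most $5\sigma$. Also $\theta'=c_i+O(\delta)$ on $E'\cap I_i^\delta$. If $\sigma$ is small enough and $N$ is large, it follows that $(\theta',E')$ is admissible, $|U|<\eta$, and $\|\theta'-\theta\|<\eta$.

Finally, put $\tau=\tau_0\delta^4/(2\nu)$. Lemma A.1 and (5.2) give $w\le-2\tau+O(\delta^5)$ on $Z$ and $w\ge2\tau-O(\delta^5)$ on $E'\supset\partial U$. Further, $|\nabla w|^2=O(\delta^6)$ and $\|w\|_{C^2}=O(\delta^2)$. Together with the positivity of $T$ and $T'(1)<0$, these estimates prove the remaining assertions for large $N$. □

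Start with $E_0=[t_0,1-d/2]$ and $\theta_0=\chi_{E_0}$. Apply Lemma 5.1 repeatedly, with numbers $\eta_k\le2^{-k}$, to obtain $\theta_k,E_k,U_k,\mu_k,Z_k,\tau_k$ for $k\ge1$. Put
$$B=\bigcap_kE_k,\qquad\theta=\lim_{k\to\infty}\theta_k\ \text{ in }L^2(\Omega).$$
The sets $U_k$ are pairwise disjoint subsets of $E_0\setminus B$. We have $|B|>0$ and $|\Omega\setminus B|<\varepsilon$. Almost everywhere, $\theta=0$ outside $B$ and $\frac12\le\theta\le\frac32$ on $B$.

The conditions on $w$ in Lemma 5.1 are open in $C^2$, and $\|\theta-\theta_k\|\le\sum_{i>k}\eta_i$. We choose the $\eta_i$ successively so small that, for every $k$, the function
$$\hat w_k=L^{-1}(\theta-\mu_k)$$
still satisfies (5.1) for $(U_k,\tau_k)$, together with $\hat w_k<-\tau_k$ on $Z_k$ and $\|\hat w_k\|_{C^2}<\eta_k$.

Define $\tilde p\in\mathcal X$, $\tilde u$ and $\hat p_k$ by
$$-\Delta\tilde p=3-\theta,\qquad\tilde u=\tilde p/\nu,\qquad\hat p_k=\tilde p-\nu\Delta\hat w_k. \tag{5.3}$$
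The maximum principle gives $(1-|x|^2)/(2n)\le\tilde p\le1$. The lower bound does not depend on $\theta$, so we may take all $\eta_k$ small enough that $\hat p_k>0$ on $E_0$. Then $V_k=\mu_k/\hat p_k$ is bounded, nonnegative and supported in $Z_k$. The pair $(\hat p_k,\hat w_k)\in H_0^1(\Omega)^2$ solves
$$-\Delta p+V_kp=3-w,\qquad-\nu\Delta w=p-\tilde p. \tag{5.4}$$
The coupling is skew-symmetric, so this system is coercive and has no other solution.

### 5.2. Perforation

We use the following special case of the theorem of Dal Maso and Malusa [7], which extends the construction of [6].

**Theorem 5.2** ([7]). *Let $V\in L^\infty(\Omega)$ be nonnegative, nonzero and compactly supported. There are perforations $K^m$ with $|K^m|\to0$, eventually contained in any given neighborhood of $\operatorname{supp}V$, with the following property. For every $g\in H^{-1}(\Omega)$, the solutions $p^m\in H_0^1(\Omega\setminus K^m)$ of $-\Delta p^m=g$ in $\Omega\setminus K^m$ converge weakly in $H_0^1(\Omega)$ to the solution of $-\Delta p+Vp=g$.*

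In this construction, each cube $Q$ of a grid of width $1/m$ receives one concentric ball, whose capacity relative to the inscribed ball is $\int_QV$. The assertions on volume and location follow from this description.

Fix $k$. For a perforation $K$ and a function $\xi\in L^4(\Omega)$, consider the system
$$-\Delta p=3-w\ \text{ in }\Omega\setminus K,\qquad-\Delta w=\nu^{-1}(p-\tilde p)+\xi\ \text{ in }\Omega \tag{5.5}$$
for $(p,w)\in H_0^1(\Omega\setminus K)\times H_0^1(\Omega)$. Like (5.4), it is uniquely solvable, with $H^1$-bounds that do not depend on $K$.

Take the perforations $K^m$ belonging to $V_k$, and take $\xi=M_0\chi_{K^m}$. Along subsequences, the solutions $w^m$ converge in $L^2$. By Theorem 5.2, every weak limit of $(p^m,w^m)$ therefore solves (5.4). It follows that $p^m\to\hat p_k$ in $L^4$. Elliptic regularity then gives $w^m\to\hat w_k$ in $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$.

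Fix $m$ so large that $K_k:=K^m$ lies in $U_k$ and the solution of (5.5) satisfies
$$(5.1)\text{ for }(U_k,\tau_k),\qquad w<-\tau_k\ \text{ on }K_k,\qquad\|w\|_{C^1}<\eta_k,\qquad\|p-\hat p_k\|<\eta_k. \tag{5.6}$$
These properties persist under small changes of $\xi$ in $L^4(\Omega)$.

Now let $M_k=M(K_k,\nu)$ be the constant of Lemma 4.1. For a small $\vartheta_k>0$, put
$$\Sigma_k=\{\operatorname{dist}(\cdot,\partial K_k)\le\vartheta_k\}\subset U_k.$$
Let $\xi_k$ vanish outside $K_k$. On $K_k$, let it be a Lipschitz function with values in $[M_0,M_k]$ that equals $M_k$ near $\partial K_k$ and $M_0$ on $K_k\setminus\Sigma_k$. Let $(p_k,w_k)$ solve (5.5) for $(K_k,\xi_k)$. For small $\vartheta_k$ this pair satisfies (5.6). In particular, $2\le3-w_k\le4$, and hence $0\le p_k\le1$.

We also need a function $Y_k\in W^{2,\infty}(\Omega)$ with the following properties:

- $Y_k\ge0$, and $Y_k$ has compact support in $U_k$;
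- $Y_k=0$ on $K_k$, and $Y_k>0$ on $\{w_k\le-\tau_k\}\setminus K_k$;
- $Y_k$ satisfies condition (c) of Lemma 4.1 with $M=M_k$;
- $|\Delta Y_k|\le1+M_k\chi_{\Sigma_k}$.

To construct it, take for each ball of $K_k$ the $C^1$ function, radial about its center, that vanishes on the ball and whose Laplacian is $M_k$ on the outer shell of width $\vartheta_k$ and zero elsewhere. This function is positive outside the ball and tends to zero in $C^1(\bar\Omega)$ as $\vartheta_k\to0$. Multiply these functions by fixed nonnegative cutoffs that have disjoint supports in $U_k$ and equal one near the respective balls. For small $\vartheta_k$, the Laplacian of the sum is bounded by $\frac12+M_k\chi_{\Sigma_k}$ in absolute value. Finally, add a nonnegative $\psi\in C_c^\infty(U_k\setminus K_k)$ with $|\Delta\psi|\le\frac12$ that is positive on the part of $\{w_k\le-\tau_k\}$ where no cutoff equals one.

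We may assume that $\Phi(t)\ge t^4$. With $C_0=\nu^{-1}+M_0+2$, our last requirement on $\vartheta_k$ is
$$\Phi(C_0+\nu^{-1}+2M_k)\,|\Sigma_k|\le2^{-k}. \tag{5.7}$$
It can be met because $M_k$ does not depend on $\vartheta_k$.

### 5.3. The data

Let $\Psi_k\in C^{1,1}(\mathbb R)$ be given by
$$
\Psi_k(s)=\begin{cases}-s,&s\le-\tau_k,\\ (\tau_k-s)^2/(4\tau_k),&|s|\le\tau_k,\\ 0,&s\ge\tau_k.\end{cases}
$$
Then $s+\Psi_k(s)$ vanishes for $s\le-\tau_k$ and is positive otherwise. Set
$$\varphi_k=\chi_{U_k}\Psi_k(w_k)+Y_k.$$
By (5.1), $\varphi_k$ is a nonnegative $W^{2,4}$ function with compact support in $U_k$. On $U_k$ we have $|\Psi_k'|\le1$ and $\Psi_k''(w_k)|\nabla w_k|^2\le\frac12$. Together with (5.5), this gives
$$|\Delta\varphi_k|\le(C_0+2M_k\chi_{\Sigma_k})\chi_{U_k}. \tag{5.8}$$
By (5.7) and the disjointness of the $U_k$, the series $\sum\varphi_k$ converges in $W^{2,4}(\Omega)$. We define
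$$\tilde y=\sum_k\varphi_k,\qquad f=-\Delta\tilde y-\tilde u,\qquad y_d=\tilde y+3.$$
Then $y_d\in C^1(\bar\Omega)$ and $\int_\Omega\Phi(|f|)\le\Phi(C_0+\nu^{-1})|\Omega|+1$.

*Proof of Theorem 3.1(i).* The point $(\tilde y,\tilde u,0)$ is feasible, and $\tilde y=0$ on $B$. By (2.2) and (5.3), its multipliers are $\tilde p>0$ and $\tilde\lambda=-\theta$. This gives C-stationarity and the stated signs.

Let $(y_t,\tilde u+th,\xi_t)$ be feasible, with $t>0$. Testing the difference of the state equations with $\tilde p$ gives
$$j(\tilde u+th)-j(\tilde u)=-(\theta,y_t)-(\tilde p,\xi_t)+O(t^2).$$
Both scalar products are nonnegative, so $j'(\tilde u;h)\le0$.

Suppose that equality holds, and put $z=S'(\tilde u;h)$. Then $\xi_t/t\to0$ in $L^1_{\rm loc}(\Omega)$, so $-\Delta z=h$ and $z\in\mathcal X$. Also $y_t/t\to0$ in $L^1(B)$, so $z=0$ a.e. on $B$. The second derivatives of an $H^2$ function vanish a.e. on its zero set. Hence $h=0$ a.e. on $B$. □

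*Proof of Theorem 3.1(ii).* Put $y_k=\tilde y+w_k$ and $u_k=p_k/\nu$. By (5.5), $-\Delta y_k=f+u_k+\xi_k$.

Outside $U_k$ we have $y_k\ge w_k\ge c_k(1-|x|)$ for some $c_k>0$. In $U_k$,
$$y_k=w_k+\Psi_k(w_k)+Y_k.$$
This function is nonnegative, vanishes exactly on $K_k$, and equals $Y_k$ near $K_k$. Thus $(y_k,u_k,\xi_k)$ is feasible. Near $\partial\Omega$ we have $f+u_k=u_k-\tilde u$, and throughout $\Omega$ we have $y_d-y_k=3-w_k\in[2,4]$. All hypotheses of Lemma 4.1 hold, and (3.1) follows.

Convergence follows from (5.3), (5.6) and the estimate $\|\xi_k\|^2\le M_0^2|U_k|+M_k^2|\Sigma_k|\to0$. □

For later use, test (5.5) with $p_k$ and (5.3) with $\tilde p$. This gives
$$\|\nabla p_k\|^2=(3-w_k,p_k)\ \longrightarrow\ (3,\tilde p)=\|\nabla\tilde p\|^2+(\theta,\tilde p)>\|\nabla\tilde p\|^2. \tag{5.9}$$

## 6. The relaxed-regularized problems

Strict local solutions can be approximated by the usual localization argument. The additional work lies in bounding $\xi_\gamma$ in $L^2(\Omega)$, which [9, Theorem 4.6] takes as a hypothesis.

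**Lemma 6.1.** *Consider the data of Section 5, and fix $k$, a shift and a parameter rule. For large $\gamma$ there are local solutions $(y_\gamma^k,u_\gamma^k,\xi_\gamma^k)$ of $(\mathcal P_\gamma)$ such that $(y_\gamma^k,u_\gamma^k)\to(y_k,u_k)$ in $H_0^1\times L^2$ and*
$$\limsup_{\gamma\to\infty}\|\xi_\gamma^k\|^2\le C_1\|\xi_k\|,$$
*where $C_1$ does not depend on $k$.*

*Proof.* Minimize $J_\gamma$ over the feasible points of $(\mathcal P_\gamma)$ with $\|u-u_k\|\le\rho_k$. A minimizer exists by the direct method, as in [9, Theorem 3.1]. We denote it by $(y,u,\xi)$ and suppress the indices. Comparison with $(y_k,u_k,\xi_k)$ gives
$$\limsup_{\gamma\to\infty}J_\gamma(y,u,\xi)\le j(u_k). \tag{6.1}$$
In particular, $y^-\to0$ and $\kappa_\gamma\xi\to0$ in $L^2$.

For every $v\ge0$ in $H_0^1(\Omega)$, feasibility implies
$$(\nabla y,\nabla(v-y))\ge(f+u,v-y)-\alpha_\gamma.$$
Hence $y$ is bounded in $H_0^1$, and every weak limit $(y^\circ,u^\circ)$ satisfies $y^\circ=S(u^\circ)$. The choice $v=y^\circ$ shows that the states converge strongly. By (3.1) and (6.1), $u^\circ=u_k$ and $\|u\|\to\|u_k\|$. Thus $(y,u)\to(y_k,u_k)$ strongly, and $\xi\to\xi_k$ in $H^{-1}$. For large $\gamma$ the added constraint is inactive, so we have a local solution of $(\mathcal P_\gamma)$, and (2.1) holds.

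We claim that $r\to\infty$. Otherwise, the inequality $p\le ry+\kappa_\gamma\xi$ would give $p_k\le Cy_k$ in the limit. This is impossible near $K_k$, where $y_k=O(d_{K_k}^2)$ and Hopf's lemma gives $p_k\ge c\,d_{K_k}$ with $c>0$.

Next, $D=E_0\setminus U_k$ is a compact subset of $\Omega\setminus K_k$ on which $y_k>0$. The function
$$y-y_k-(-\Delta)^{-1}(u-u_k)$$
is superharmonic in $\Omega\setminus K_k$ and tends to zero in $L^2$, while $(-\Delta)^{-1}(u-u_k)\to0$ uniformly. By the mean value inequality, $y>0$ on $D$ for large $\gamma$.

Outside $D$ we have $-f=\tilde u+\Delta\varphi_k$. Let $G\in\mathcal X$ be the sum of $\tilde u$ and a smooth, compactly supported majorant of the right side of (5.8). Then $G\ge0$, and $G\ge-f$ on $\{y<0\}$ for large $\gamma$. Since $\Sigma_k$ is compact, (5.7) allows us to choose $G$ with $\|G\|$ bounded independently of $k$.

Write $g=y_d-y$ and $\lambda_\gamma=(\bar\lambda-\gamma y)^+$, and note that $0\le\lambda_\gamma-\gamma y^-\le\bar\lambda$. Below, $C$ may depend on $k$ but not on $\gamma$.

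By (2.1), $(p,\xi)=\kappa_\gamma\|\xi\|^2+r\alpha_\gamma\ge0$. Testing the adjoint equation with $p$ therefore gives $-(\lambda_\gamma,p)\le(g,p)\le C$, and hence $-(u,\gamma y^-)\le C$. Testing the state equation with $y^-$ gives $(\xi,y^-)\le-(f+u,y^-)$. Consequently,
$$(\xi,\gamma y^-)\le C+(G,\lambda_\gamma)=C+(-\Delta G,p)-(G,g)+r(G,\xi)\le C+r(G,\xi). \tag{6.2}$$

Finally,
$$-\Delta(p-ry)=g+\lambda_\gamma-r(f+u)-2r\xi.$$
Test this equation with $\xi=\kappa_\gamma^{-1}(p-ry)^+\in H_0^1(\Omega)$. The left side becomes $\kappa_\gamma\|\nabla\xi\|^2\ge0$, and (6.2) yields
$$2\|\xi\|^2\le\frac Cr(1+\|\xi\|)+(G-f-u,\xi).$$
So $\xi$ is bounded in $L^2$ and converges weakly to $\xi_k$. Since $f+u_k=-\xi_k$ on $K_k$, we obtain $2\limsup\|\xi\|^2\le(G+\xi_k,\xi_k)$. This proves the lemma. □

*Proof of Theorem 3.1(iii).* By Lemma 6.1 and the lower semicontinuity of the Dirichlet integral, there is an increasing sequence $\gamma_k\to\infty$ with the following property. For $\gamma\ge\gamma_k$, the point $(y_\gamma^k,u_\gamma^k,\xi_\gamma^k)$ is a local solution of $(\mathcal P_\gamma)$, and
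$$
\|y_\gamma^k-y_k\|_{H_0^1}+\|u_\gamma^k-u_k\|\le\tfrac1k,\qquad\|\xi_\gamma^k\|^2\le C_1\|\xi_k\|+\tfrac1k,\qquad\|\nabla u_\gamma^k\|\ge\|\nabla u_k\|-\tfrac1k.
$$
Select this point for $\gamma_k\le\gamma<\gamma_{k+1}$. The assertions follow from (ii) and (5.9). □

## 7. Bounded data

Since $\Phi$ is arbitrary, the source term in Theorem 3.1 can satisfy any prescribed integrability condition of this type. We now show that assertions (i) and (ii) cannot hold together with a bounded source term.

**Theorem 7.1.** *Let $\Omega$ be as in Section 2 and let $f,y_d\in L^\infty(\Omega)$. Every local solution of $(\mathcal P)$ with $y<y_d$ a.e. satisfies $u\ge0$ and $\|u\|_{W^{1,4}}\le C$, where $C$ depends only on $\nu$, $\|f\|_{L^\infty}$ and $\|y_d\|_{L^\infty}$. If the controls of a sequence of such solutions converge in $L^2(\Omega)$, then they converge uniformly and in $H_0^1(\Omega)$, and the multipliers (2.2) of the limit satisfy $\tilde\lambda=0$ in the open set $\{\tilde p>0\}$.*

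The proof combines a second variation with a Bochner-type identity, in the spirit of the theory of stable one-phase free boundaries [4].

*Proof.* Put $g=y_d-y>0$ and $p=\nu u$. Local optimality gives
$$(g,S(u+h)-y)\le(p,h)+\tfrac{1+\nu}2\|h\|^2\quad\text{for small }\|h\|. \tag{7.1}$$
Hence $(g,S'(u;h)+S'(u;-h))\le0$. The second factor is nonnegative by convexity, so it vanishes. The cone in (S3) is therefore a subspace, and $S'(u;\cdot)$ is linear and self-adjoint. Now (7.1) gives $p=S'(u;g)$.

For small $t>0$, let $(y_\pm,u\pm tg,\xi_\pm)$ be feasible and set $q=(y_+-y_-)/(2t)$. Then $q\to p$ in $H_0^1$ as $t\to0$, and
$$0\le q\le(-\Delta)^{-1}g\le C(1-|x|).$$
Thus $u$ is nonnegative and bounded. By (S1), $\xi_\pm$ and $\Delta y_\pm$ are bounded by $C$. We have
$$\Delta q=m-g\chi_{\{y_+>0\}},\qquad m=\frac{\xi_-}{2t}\chi_{\{y_+>0\}},\qquad0\le m\le\frac Ct.$$
The outer normal derivative of $q$ is nonpositive, so $\int_\Omega m\le\int_\Omega g\le C$.

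The function $\phi(s)=(g,S(u+sg))$ is convex. It is the derivative of $\frac12(f+u+sg,S(u+sg))$, which is minus the minimal energy of the obstacle problem. Integrate this relation over $[-t,t]$, and evaluate $(\nabla y_+,\nabla y_-)$ with each of the two state equations. Since $(\xi_+,y_-)=0$, the result is
$$\tfrac12(\xi_-,y_+)=t\big(\phi(t)+\phi(-t)\big)-\int_{-t}^t\phi\le t\big(\phi(t)+\phi(-t)-2\phi(0)\big)\le Ct^3,$$
where the last step uses (7.1). On $\{m>0\}$ we have $y_-=0$ and $\nabla y_-=0$. Therefore
$$(m,q)\le Ct,\qquad\int_\Omega q(\Delta q)^2\le C. \tag{7.2}$$

Harnack's inequality and the interior gradient estimate give $|\nabla y_+(x)|\le C(y_+(x)/R+R)$ for $0<R\le1-|x|$. On $\{m>0\}$, choose $R=\min(\sqrt{y_+(x)},1-|x|)$ and use $y_+=2tq$. This yields $|\nabla q|^2\le C(q/t+1)$ there. Hence
$$\int_\Omega|\nabla q|^2\Delta q\le\int_\Omega|\nabla q|^2m\le C. \tag{7.3}$$

The function $q$ is nonnegative, vanishes on $\partial\Omega$, and lies in $W^{2,s}(\Omega)$ for all $s<\infty$. Integration by parts, justified by smooth approximation, gives
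$$\int_\Omega q\big(|D^2q|^2-(\Delta q)^2\big)=\frac32\int_\Omega|\nabla q|^2\Delta q+\frac12\int_{\partial\Omega}|\nabla q|^3.$$
The boundary integral is bounded because $0\le q\le C(1-|x|)$. By (7.2) and (7.3), $\int_\Omega q|D^2q|^2\le C$. Moreover,
$$\int_\Omega|\nabla q|^4=-\int_\Omega q\operatorname{div}(|\nabla q|^2\nabla q)\le C\|\nabla q\|_{L^4}^2\|qD^2q\|.$$
Thus $\|q\|_{W^{1,4}}\le C$. It follows that $\|p\|_{W^{1,4}}\le C$ and, since $n\le3$, that $q\to p$ uniformly.

On compact subsets of $\{p>0\}$ we have $y_+>0$ for small $t$, and $m\to0$ in $L^1$ by (7.2). Hence
$$-\Delta p=y_d-y\quad\text{in }\{p>0\}. \tag{7.4}$$

For a convergent sequence of such solutions, the $W^{1,4}$-bound gives uniform convergence of the adjoint states. Equation (7.4) therefore passes to the limit, which means that $\tilde\lambda=0$ in $\{\tilde p>0\}$. Test (7.4) with $(p-s)^+$ and let $s\downarrow0$. This gives $\|\nabla p\|^2=(y_d-y,p)$, both along the sequence and at the limit. Strong convergence in $H_0^1(\Omega)$ follows. □

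**Remark 7.2.** Theorem 7.1 concerns the unrelaxed problem and uses the condition $y<y_d$. We make no assertion for bounded data without this condition, or for local solutions of $(\mathcal P_\gamma)$ with bounded data.

## Appendix A

The profile used in Lemma 5.1 is the deflection of a beam that is pushed upward by a uniform load and held down near the integers.

**Lemma A.1.** *For every sufficiently small $\sigma>0$ there are numbers $\omega\in(2\sigma,\frac12)$, $e<\omega$, $\beta>0$ and $\tau_0>0$ with the following property. For each $N\in\mathbb N$ there is a piecewise polynomial $P\in C^3(\mathbb R)$ such that, with $d_N(s)=\operatorname{dist}(s,\{0,\dots,N\})$:*

(i) *$P\le-2\tau_0$ and, almost everywhere, $P''''\le-1$ where $d_N\le\sigma$;*

(ii) *$P''''=0$ where $\sigma<d_N<2\sigma$;*

(iii) *$P\ge2\tau_0$ and, almost everywhere, $P''''=1$ on the rest of $[-\omega,N+\omega]$;*

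(iv) *$P(s)=\beta(s-N-e)$ for $s\ge N+\omega$, and $P(s)=\beta(-s-e)$ for $s\le-\omega$.*

*On $[-\omega,N+\omega]$, the functions $P,P',\dots,P''''$ are bounded independently of $N$.*

*Proof.* For $\ell\in(0,\frac12]$ and $m>0$, define $Q_\ell\in C^3([0,\infty))$ by
$$Q_\ell(0)=-m\sigma^2,\qquad Q_\ell'(0)=0,\qquad Q_\ell''(0)=m,\qquad Q_\ell'''(0)=0,$$
with $Q_\ell''''$ equal to $-\ell/\sigma$ on $(0,\sigma)$, to $0$ on $(\sigma,2\sigma)$, and to $1$ on $(2\sigma,\infty)$. Then $-\ell\le Q_\ell'''<0$ on $(0,2\sigma+\ell)$, and
$$Q_\ell'''(2\sigma+\ell)=0,\qquad Q_\ell''(2\sigma+\ell)=m-\tfrac12(\ell^2+3\sigma\ell).$$

Put $\ell_1=\frac12-2\sigma$, and fix $m$ by the condition $Q_{\ell_1}'(\frac12)=0$. As $\sigma\to0$, $Q_{\ell_1}'''(s)$ converges boundedly to $s-\frac12$ on $(0,\frac12)$, so $m\to\frac1{12}$. Let $\ell_2$ be the positive root of $\ell^2+3\sigma\ell=2m$, and set $\omega=2\sigma+\ell_2$. Then $\omega\to6^{-1/2}<\frac12$.

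The function $Q_{\ell_1}'$ is strictly concave on $[0,\frac12]$ and vanishes at both ends. The function $Q_{\ell_2}''$ is positive on $[0,\omega)$. Hence $Q_{\ell_1}$ and $Q_{\ell_2}$ are strictly increasing on these respective intervals. On $[0,2\sigma]$, both satisfy
$$m(s^2/2-\sigma^2)-\sigma^3\le Q_\ell(s)\le m(s^2/2-\sigma^2).$$
With $\tau_0=m\sigma^2/4$ and $\sigma$ small, this gives $Q_\ell\le-2\tau_0$ on $[0,\sigma]$ and $Q_\ell(2\sigma)\ge2\tau_0$.

Set $P=Q_{\ell_1}\circ d_N$ on $[0,N]$ and $P=Q_{\ell_2}\circ d_N$ on $[-\omega,0]\cup[N,N+\omega]$, and continue $P$ affinely. The odd derivatives of orders one and three vanish at the integers and half-integers of $[0,N]$, and $Q_{\ell_2}''(\omega)=Q_{\ell_2}'''(\omega)=0$. Hence $P\in C^3(\mathbb R)$. All assertions hold with $\beta=Q_{\ell_2}'(\omega)$ and $e=\omega-Q_{\ell_2}(\omega)/\beta$. □

## References

Statement numbers of [9] refer to its preprint version, IFB-Report No. 11, University of Graz. For the elliptic estimates used above see [3].

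[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for optimal control of the obstacle problem*, ESAIM Control Optim. Calc. Var., 26 (2020), article 64.

[2] A. Alphonse and G. Wachsmuth, *Subdifferentials and penalty approximations of the obstacle problem*, arXiv:2412.13029.

[3] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[4] L. Caffarelli, D. Jerison and C. Kenig, *Global energy minimizers for free boundary problems and full regularity in three dimensions*, Contemp. Math., 350 (2004), pp. 83–97.

[5] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, arXiv:1906.09065.

[6] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 45–93.

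[7] G. Dal Maso and A. Malusa, *Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains*, Proc. Roy. Soc. Edinburgh Sect. A, 125 (1995), pp. 99–114; arXiv:funct-an/9303004.

[8] F. Harder and G. Wachsmuth, *The limiting normal cone of a complementarity set in Sobolev spaces*, Optimization, 67 (2018), pp. 1579–1603.

[9] M. Hintermüller and I. Kopacka, *Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm*, SIAM J. Optim., 20 (2009), pp. 868–902.

[10] J. Jarušek and J. V. Outrata, *On sharp necessary optimality conditions in control of contact problems with strings*, Nonlinear Anal., 67 (2007), pp. 1117–1128.

[11] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, SIAM, Philadelphia, 2000.

[12] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

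[13] F. Mignot and J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[14] A. Schiela and D. Wachsmuth, *Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints*, ESAIM Math. Model. Numer. Anal., 47 (2013), pp. 771–787.

[15] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[16] A.-T. Rauls and G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal., 28 (2020), pp. 259–285.

[17] G. Wachsmuth, *Towards M-stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Control Optim., 54 (2016), pp. 964–986.
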